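# A Short Proof of the Capacity of Decentralized Secure Aggregation with Groupwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA), $K\ge3$ users each broadcast one message. Every user must obtain the sum of the inputs and nothing more, even with the help of up to $T\le K-3$ others. Li *et al.* determined the capacity region when each group of $G$ users shares an independent key. The task is impossible for $G=1$ and for $G\ge K-T$. Otherwise, the optimal communication rate is $1$ and the optimal groupwise key rate is $(K-T-2)/\binom{K-T-1}{G}$. This paper gives a short, self-contained proof of their theorem, for all these parameters and over every finite field. The scheme is a single explicit formula, in which each key symbol multiplies an outer product of two Vandermonde vectors. It needs no random matrices, Schwartz–Zippel lemma or symmetrization over permutations. The converse counts transcripts and uses no entropy inequalities.

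## I. Introduction

Federated learning trains a model by repeatedly adding up updates that users compute on their own data [1]. An individual update can reveal those data, so secure aggregation protocols mask the updates and disclose only their sum [2].

The information-theoretic study of this task asks how much communication and secret key are needed for perfect security. Zhao and Sun [3] answered the question for a network with a server, both for arbitrarily correlated keys and for *groupwise* keys, where every $G$ users share an independent key. Zhang *et al.* [4] treated the decentralized network with arbitrarily correlated keys. Li *et al.* [5] then found the capacity region of DSA with groupwise keys, which is the result reproved here.

The achievability proof in [5] follows the randomized approach of [3]. It reduces security to rank conditions, draws the precoding matrices at random over a large field, and applies the Schwartz–Zippel lemma. The full-rank instance required by that lemma is built by repeating a base scheme over all permutations of the users. The converse in [5] consists of four entropy lemmas, a corollary, and a separate entropy calculation for $G=1$. Generic matrices also underlie the later hierarchical scheme of [6].

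The closest explicit construction is that of Yi *et al.* [7], who attain the optimal key rate in the server model with pairwise keys and Vandermonde matrices. For $G=2$, the scheme below has the linear form and parameters of theirs with $T+1$ colluders, and we claim no novelty for that case. Sun [8] uses a related combination of sharings of zero for interactive summation. We know of no earlier explicit optimal scheme that covers every feasible $G$.

Our tools are classical. Masks that cancel in pairs go back to Chaum [9]. Damgård and Nielsen [10] combine sharings dealt by all parties through a Vandermonde matrix. Extracting a secret from partly exposed symbols with a linear code appears in Chor *et al.* [11], and Stinson [12] applies such extraction to keys held by groups of users. The converse adapts Shannon's count of keys for perfect secrecy [13] and the cut-and-paste reasoning used for private computation, as in [14]. No result from these papers is assumed.

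### A. Summary of Contributions

- We show that splitting each group key among the ordered pairs of its members loses nothing in rate. This gives one explicit optimal scheme for all $2\le G<K-T$, whose security follows from a short spanning argument.
- We derive both rate bounds and both infeasible cases, for arbitrary and possibly nonlinear schemes, from two elementary facts about transcripts.

*Paper Organization.* Section II gives the model and Section III states the theorem. Sections IV and V prove achievability and the converse, and Section VI concludes. The examples are illustrations only and are not used in the proof.

*Notation.* We write $[K]=\{1,\dots,K\}$. The letter $\mathcal G$ always denotes a $G$-element subset of $[K]$, called a group. We use $\binom nG=0$ for $G>n$.

## II. Problem Statement

The model is that of [5]. Fix a finite field $\mathbb F_q$. User $k\in[K]$ has an input $W_k$, uniform on $\mathbb F_q^L$ with $L\ge1$. Each group $\mathcal G$ has a key $S_{\mathcal G}$, uniform on $\mathbb F_q^{L_S}$. All inputs and group keys are mutually independent. User $k$ holds $Z_k=(S_{\mathcal G})_{\mathcal G\ni k}$ and broadcasts $X_k=f_k(W_k,Z_k)\in\mathbb F_q^{L_X}$, where $f_k$ is deterministic. With $W_\Sigma=\sum_kW_k$, recovery requires

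$$H\big(W_\Sigma\,\big|\,(X_i)_{i\ne k},W_k,Z_k\big)=0\quad\text{for all }k.\tag{1}$$

**Security model.** A *coalition* $\mathcal C$ consists of a user and at most $T$ colluders, so $1\le|\mathcal C|\le T+1$. Write $W_{\mathcal C}$ and $Z_{\mathcal C}$ for its inputs and keys. For every coalition $\mathcal C$ and every $k\in\mathcal C$, security requires

$$I\big((X_i)_{i\ne k};(W_i)_{i\ne k}\,\big|\,W_\Sigma,W_{\mathcal C},Z_{\mathcal C}\big)=0.\tag{2}$$

**Performance metrics.** A pair $(R_X,R_S)$ is achievable if some scheme satisfying (1) and (2) has $L_X/L\le R_X$ and $L_S/L\le R_S$. The capacity region $\mathcal R^*$ is the closure of the set of achievable pairs.

**Pointwise form of the constraints.** An *outcome* $(w,s)$ is a value of the input tuple $W$ and the key tuple $S$. Its *transcript* $x(w,s)$ is the tuple of all $K$ messages. Every outcome has positive probability, so (1) and (2) are respectively equivalent to the following statements.

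**(Rec)** If two outcomes have the same transcript, and some user holds the same input and keys in both, then they have the same input sum.

**(Sec)** If $w$ and $w'$ have the same sum and agree on a coalition $\mathcal C$, then $x(w,S)$ and $x(w',S)$ have the same distribution given any value of $Z_{\mathcal C}$.

Indeed, $X_k$ and $W_k$ are functions of the conditioning variables in (1) and (2), so the restrictions $i\ne k$ may be dropped. Then (1) is (Rec). Condition (2) says that the law of the transcript given $W=w$ and $Z_{\mathcal C}$ depends on $w$ only through its sum and its entries in $\mathcal C$. This is (Sec), because $S$ is independent of $W$.

For $\mathcal U\subseteq[K]$, we use two definitions.

- $D_{\mathcal U}$ is the set of input tuples that sum to zero and vanish outside $\mathcal U$.
- A key tuple $s$ is *supported on* $\mathcal U$ if $s_{\mathcal G}=0$ whenever $\mathcal G\not\subseteq\mathcal U$. Equivalently, all keys held by users outside $\mathcal U$ are zero.

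## III. Main Result

**Theorem 1 (Li *et al.* [5]).** *Let $K\ge3$, $0\le T\le K-3$ and $1\le G\le K$, and let $\mathbb F_q$ be any finite field. If $G=1$ or $G\ge K-T$, then $\mathcal R^*=\emptyset$. If $2\le G<K-T$, then*

$$\mathcal R^*=\left\{(R_X,R_S):\ R_X\ge1,\ \ R_S\ge\frac{K-T-2}{\binom{K-T-1}{G}}\right\}.$$

Throughout, $N=K-T-1\ge2$ is the smallest number of users outside a coalition. Two observations guide the proof.

*1) Infeasibility.* If $G>N$, a largest coalition knows every key. If $G=1$, no user can tell a change in another user's key from a change in that user's input.

*2) Interpretation of $R_S$.* For $2\le G\le N$, put $M=\binom{N-2}{G-2}$. Counting the groups in an $N$-set together with an ordered pair of distinct members gives $\binom NG\,G(G-1)=N(N-1)M$. The optimal key rate is therefore

$$\frac{N-1}{\binom NG}=\frac{G(G-1)}{NM}.\tag{3}$$

The right side suggests the scheme. A key should have one symbol for each ordered pair in its group, and an input should be an $N\times M$ matrix.

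## IV. Achievable Scheme

### A. Motivating Examples

**Example 1** ($K=5$, $T=1$, $G=2$, $q=5$). Inputs lie in $\mathbb F_5^3$, and the key of $\{i,j\}$ has two symbols $S^{ij},S^{ji}$. Thus $R_S=2/3$. With $\mathbf a_i=(1,i,i^2)^\top$, send

$$X_k=W_k+\sum_{j\ne k}\big(S^{kj}\mathbf a_k-S^{jk}\mathbf a_j\big).$$

The masks cancel in the sum. Consider the coalition $\{4,5\}$. The hidden symbols $S^{12},S^{13}$ can shift $X_1,X_2,X_3$ by any three multiples of $\mathbf a_1$ that sum to zero. Likewise $S^{21},S^{23}$ handle $\mathbf a_2$, and $S^{31},S^{32}$ handle $\mathbf a_3$. These three vectors form a basis, so the hidden keys can imitate any zero-sum change of $W_1,W_2,W_3$. ◊

**Example 2** ($K=6$, $T=1$, $G=3$, $q=23$). Inputs are $4\times2$ matrices, and each key has six symbols $S_{\mathcal G}^{ij}$. Thus $R_S=3/4$. Give the twenty groups distinct labels $\beta_{\mathcal G}\in\mathbb F_{23}$. Users $i$ and $j$ can both compute the row vector

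$$P^{ij}=\sum_{\mathcal G\ni i,j}S_{\mathcal G}^{ij}\,(1,\beta_{\mathcal G}).$$

They proceed as in Example 1, with $\mathbf a_i=(1,i,i^2,i^3)^\top$ and with $\mathbf a_iP^{ij}$ in place of $S^{ij}\mathbf a_i$. The coalition $\{5,6\}$ knows two of the four symbols in $P^{12}$. The other two belong to $\{1,2,3\}$ and $\{1,2,4\}$, and they can shift $P^{12}$ by any vector. So $P^{12}$ acts as a private pairwise key. ◊

### B. Achievable Scheme for Arbitrary $K$, $T$ and $G$

Let $2\le G\le N$. Take an extension field $\mathbb F=\mathbb F_{q^d}$ with at least $\max\{K,\binom KG\}$ elements, and identify it additively with $\mathbb F_q^d$. Choose distinct $\alpha_i\in\mathbb F$ for the users and distinct $\beta_{\mathcal G}\in\mathbb F$ for the groups, and set

$$\mathbf a_i=(1,\alpha_i,\dots,\alpha_i^{N-1})^\top,\qquad \mathbf b_{\mathcal G}=(1,\beta_{\mathcal G},\dots,\beta_{\mathcal G}^{M-1})^\top.$$

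By the Vandermonde determinant, any $N$ of the $\mathbf a_i$ span $\mathbb F^N$, and any $M$ of the $\mathbf b_{\mathcal G}$ span $\mathbb F^M$.

Each input is a matrix in $\mathbb F^{N\times M}$. The key $S_{\mathcal G}$ consists of one symbol $S_{\mathcal G}^{ij}\in\mathbb F$ for each ordered pair of distinct $i,j\in\mathcal G$. For each such symbol, **user $i$ adds $S_{\mathcal G}^{ij}\,\mathbf a_i\mathbf b_{\mathcal G}^\top$ to its input and user $j$ subtracts the same matrix.** The results are broadcast.

To write this as a formula, let $\Delta_{ij}(A)$ be the $K$-tuple with the matrix $A$ in position $i$, $-A$ in position $j$, and zeros elsewhere. Put $\Delta_{ii}(A)=0$. Then

$$x(w,s)=w+\mu(s),\qquad \mu(s)=\sum_{\mathcal G}\ \sum_{\substack{i,j\in\mathcal G\\ i\ne j}}s_{\mathcal G}^{ij}\,\Delta_{ij}\big(\mathbf a_i\mathbf b_{\mathcal G}^\top\big).\tag{4}$$

Here $L_X=L=dNM$ and $L_S=dG(G-1)$, so by (3) the rates are those of Theorem 1. The masks cancel, so the messages sum to $W_\Sigma$ and (Rec) holds. Security rests on one lemma.

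**Lemma 1.** *If $|\mathcal U|\ge N$, then every element of $D_{\mathcal U}$ equals $\mu(t)$ for some key tuple $t$ supported on $\mathcal U$.*

*Proof.* Let $V=\{\mu(t):t\text{ supported on }\mathcal U\}$, a vector space over $\mathbb F$. For distinct $i,j\in\mathcal U$, it contains $\Delta_{ij}(\mathbf a_i\mathbf b_{\mathcal G}^\top)$ whenever $\{i,j\}\subseteq\mathcal G\subseteq\mathcal U$. There are $\binom{|\mathcal U|-2}{G-2}\ge M$ such groups, so their vectors $\mathbf b_{\mathcal G}$ span $\mathbb F^M$. Hence

$$\Delta_{ij}(\mathbf a_i\mathbf b^\top)\in V\quad\text{for all }i,j\in\mathcal U,\ \mathbf b\in\mathbb F^M.$$

Since $\Delta_{jl}=\Delta_{il}-\Delta_{ij}$, it follows that

$$\Delta_{jl}(\mathbf a_i\mathbf b^\top)\in V\quad\text{for all }i,j,l\in\mathcal U,\ \mathbf b\in\mathbb F^M.$$

The vectors $\mathbf a_i$ with $i\in\mathcal U$ span $\mathbb F^N$, so the matrices $\mathbf a_i\mathbf b^\top$ span $\mathbb F^{N\times M}$. Thus $\Delta_{jl}(A)\in V$ for every matrix $A$ and all $j,l\in\mathcal U$. Finally, each $w\in D_{\mathcal U}$ equals $\sum_{j\in\mathcal U}\Delta_{jl}(w_j)$ for any fixed $l\in\mathcal U$. ∎

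*Proof of security.* Let $w$ and $w'$ have the same sum and agree on a coalition $\mathcal C$. Put $\mathcal U=[K]\setminus\mathcal C$. Then $|\mathcal U|\ge N$ and $w-w'\in D_{\mathcal U}$. Lemma 1 gives $w-w'=\mu(t)$ with $t$ supported on $\mathcal U$, so

$$x(w,s)=x(w',s+t)\quad\text{for all }s.$$

The shift $s\mapsto s+t$ preserves the uniform distribution and leaves the coalition's keys unchanged. This proves (Sec), and with it achievability. ∎

**Remark 1 (Input distribution).** Statements (Rec) and (Sec) do not involve the distribution of the inputs. The scheme is therefore correct and secure for any inputs that are independent of the keys.

**Remark 2 (Field size).** Although the theorem does not need it, $|\mathbb F|\ge K$ suffices. Let $\mathbf c_l\in\mathbb F^{N-2}$ consist of the first $N-2$ entries of $\mathbf a_l$. In the $(\mathcal G,i,j)$ term of (4), replace $\mathbf b_{\mathcal G}$ by the exterior product

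$$\bigwedge_{l\in\mathcal G\setminus\{i,j\}}\mathbf c_l\ \in\ \Lambda^{G-2}\,\mathbb F^{N-2}\cong\mathbb F^M,$$

where the empty product is $1$. Any $N-2$ users of $\mathcal U\setminus\{i,j\}$ give a basis of $\mathbb F^{N-2}$, so these products span $\mathbb F^M$ as $\mathcal G$ ranges over $\{i,j\}\subseteq\mathcal G\subseteq\mathcal U$. Lemma 1 uses no other property of the $\mathbf b_{\mathcal G}$.

## V. Converse

### A. Converse Proof of Example 1

Set all keys to zero. The $q^{2L}$ input tuples $(w_1,w_2,-w_1-w_2,0,0)$ must then give distinct transcripts, or recovery would fail. The coalition $\{4,5\}$ may not rule out the all-zero input on seeing any of them. So each of these transcripts also arises from the all-zero input under some value of the three hidden keys. This forces $3L_S\ge2L$.

### B. General Converse Proof

Consider any scheme satisfying (Rec) and (Sec), with any $G\in[K]$. Fix a set $\mathcal U$ of $N$ users. Its complement $\mathcal C$ is a coalition.

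**Lemma 2.** *Suppose $f_k(v,z)=f_k(v',z')$. If $z=z'=0$, or if $G=1$, then $v=v'$.*

*Proof.* Compare the two outcomes in which user $k$ holds $(v,z)$ and $(v',z')$ respectively, while every other user holds a zero input and zero keys. These outcomes exist, because user $k$'s keys are either zero or shared with nobody. They have the same transcript. Applying (Rec) to any other user shows that their sums $v$ and $v'$ are equal. ∎

**Lemma 3.** *For each $w\in D_{\mathcal U}$ there is a key tuple $s$ supported on $\mathcal U$ with $x(w,0)=x(0,s)$.*

*Proof.* Apply (Sec) to the input tuples $w$ and $0$, given $Z_{\mathcal C}=0$. The transcript $x(w,0)$ has positive conditional probability under $w$, and hence also under $0$. ∎

By Lemma 2, the $q^{(N-1)L}$ tuples $w\in D_{\mathcal U}$ have distinct transcripts $x(w,0)$. Lemma 3 therefore assigns them distinct key tuples supported on $\mathcal U$. There are only $q^{\binom NGL_S}$ such key tuples, so

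$$(N-1)L\le\binom NG L_S.\tag{5}$$

*1) Infeasibility at $G=1$ or $G\ge K-T$.* Let $G=1$. Since $N\ge2$, some $w\in D_{\mathcal U}$ has an entry $w_k\ne0$. Lemma 3 gives $f_k(w_k,0)=f_k(0,s_{\{k\}})$, which contradicts Lemma 2. If $G\ge K-T=N+1$, the right side of (5) is zero while the left side is positive.

*2) Communication rate.* By Lemma 2, $f_k(\cdot,0)$ is an injection from $\mathbb F_q^L$ into $\mathbb F_q^{L_X}$. Hence $L_X/L\ge1$.

*3) Groupwise key rate.* For $2\le G\le N$, inequality (5) reads $L_S/L\ge(K-T-2)/\binom{K-T-1}{G}$.

Both bounds pass to the closure, and the scheme of Section IV meets them simultaneously. This proves Theorem 1. ∎

## VI. Conclusion

The capacity theorem of Li *et al.* reduces to a comparison between the zero-sum changes of the inputs outside a coalition and the keys hidden from it. Security requires the hidden keys to imitate every such change, and counting the changes gives the key bound. In the feasible range $2\le G<K-T$, one key symbol per ordered pair in each group, placed along an outer product of two Vandermonde vectors, meets this bound for all coalitions at once.
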